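# THE EXACT SAMPLE SIZE THRESHOLD FOR LONG SEQUENTIAL RANDOMIZED EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential experiment with $T$ fair coin flips sends a fraction $2^{-T}$ of its units along any given treatment path. Regression adjustment with pretrained predictions can reach the semiparametric efficiency bound for a path mean, but that bound generally grows like $2^T$. We determine how many units are needed when each treatment acts through a known noisy channel and the dynamics are otherwise arbitrary. The answer is a sharp threshold $n=e^{c^\star T}$, where $c^\star$ is given by an obstacle problem for subharmonic functions in the plane. Above the threshold, signed weights estimate the path mean with the optimal error exponent. Below it, no estimator has asymptotically smaller worst-case error than a constant guess, whatever covariates and predictions it uses. We give a necessary and sufficient condition for $c^\star<\log 2$, which holds under Gaussian noise of any size. When treatment moves the state by at most $\epsilon$ noise standard deviations, the threshold is $(1/\epsilon)^{(1+o(1))T\epsilon^2/4}$ for small $\epsilon$. For symmetric channels, the same threshold governs all causal contrasts and the selection of the best path, and no adaptive design lowers it.

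## 1 INTRODUCTION

Online platforms randomize users repeatedly to learn what a sustained course of treatment would do. Weighting estimators answer this question through the units that happen to complete the course, and each added stage halves their number.

Anonymous (2027) make efficient use of these units. They adjust jointly for internal and pretrained predictions and characterize when the semiparametric efficiency bound is attained. Their theory fixes $T$, and they leave a growing number of stages open. Once $n\ll 2^T$, the response in their regression is zero for every unit with high probability. Better predictions cannot remove the difficulty, because the efficiency bound itself can be $2^T$.

Their simulation suggests a different resource. It uses a nonlinear Lorenz–96 system in which treatment only moves the means of Gaussian transitions. The system therefore receives a noisy copy of the treatment path, and units that leave the target path remain informative about it. This requires neither that we can model the dynamics nor that they forget the past.

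In this work, we determine exactly how much this information is worth. We construct signed weights that are minimax within a factor of five for every $n$ and $T$. Our main theorem gives the exact exponent of the minimax error at every exponential sample size. It also shows that the error falls from its trivial value to zero at a single rate $c^\star$. We characterize when $c^\star<\log2$ and evaluate $c^\star$ for weak treatments. The noise assumption does not lower the worst-case efficiency bound, so that bound can overstate the required sample size by an exponential factor. For symmetric channels, we also show that fair coins attain the best threshold among all designs for learning every path.

Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 treat path means and causal contrasts. Section 6 gives examples, Section 7 concludes, and Appendix A contains the proofs.

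## 2 RELATED WORK

### 2.1 Estimation over Long Horizons

Exponential variance can be avoided when a Markov state is observed and its density ratios or value functions can be learned (Liu et al., 2018; Kallus & Uehara, 2020). For hidden states, Hu & Wager (2023) obtain minimax rates under mixing. Exponential lower bounds are known in several other models (Jia et al., 2024; Jajoo, 2026).

The closest methods expand the target value around the experimental policy (Tang et al., 2020; Farias et al., 2022; 2023). If treatment changes each transition by at most $\epsilon$ in total variation, Farias et al. (2023) bound the order-$K$ remainder by a multiple of $(\epsilon T)^{K+1}$. Without mixing, Johari et al. (2025) obtain bias $O(\epsilon^2T^2)$. These guarantees need $\epsilon T$ to be small. Our results cover fixed $\epsilon$ as $T\to\infty$, with matching lower bounds. Related polynomial weights are used in network experiments (Cortez-Rodriguez et al., 2023).

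### 2.2 Minimax Estimation and Analytic Continuation

Theorem 1 applies the known duality between linear estimators and two-point lower bounds (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). We take the idea of analyzing the dual by complex analysis from population recovery (Polyanskiy et al., 2017; De et al., 2017). Batenkov et al. (2018) use potential theory for a related extrapolation problem. Lemma 3 is a form of the Siciak–Zaharyuta theorem (Klimek, 1991), and Lemma 4 parallels asymptotic extension theorems in arithmetic geometry (Zhang, 1995). Hiding a state in a large random observation space is a standard lower bound device (Jia et al., 2024).

To our knowledge, the exact exponent, the sharp threshold, and their consequences below are new.

## 3 PROBLEM SETUP

We observe $n$ independent copies of $(L_1,A_1,\dots,L_T,A_T,Y)$. The history before treatment $A_t\in\{0,1\}$ is $H_t=(L_1,A_1,\dots,L_t)$. Unless stated otherwise, treatments are independent fair coins, as in the experiments of Anonymous (2027). Write $\mu(\bar a)=\mathbb E\,Y(\bar a)$ and $\tau(\bar a,\bar b)=\mu(\bar a)-\mu(\bar b)$.

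A *channel* is a pair of distinct probability measures $P_0,P_1$ on a standard Borel space.

**Assumption 1** (Treatment acts through noise). *Each unit has independent variables $U$ and $Z_t(a)\sim P_a$, for $t\le T$ and $a\in\{0,1\}$. They are independent of the assignment coins. Under path $\bar a$, the covariate $L_t$ is a function of $(U,Z_1(a_1),\dots,Z_{t-1}(a_{t-1}))$, and*
$$Y(\bar a)=y\{U,Z_1(a_1),\dots,Z_T(a_T)\}\in[-1,1].$$
*These functions do not depend on $\bar a$.*

The channel is known. The functions and the law of $U$ are arbitrary and unknown, and $Z_t=Z_t(A_t)$ need not be observed. If $P_0$ and $P_1$ are mutually singular, the assumption only requires a bounded outcome. Section 6 verifies it for two standard classes of dynamics.

Define
$$\nu=\frac{P_0+P_1}{2},\qquad \rho=\frac{d(P_1-P_0)}{d(P_1+P_0)},\qquad v=\mathbb E_\nu\rho^2\in(0,1].$$
Thus $dP_1=(1+\rho)d\nu$, $dP_0=(1-\rho)d\nu$, and $\mathbb E_\nu\rho=0$. Under $\mathbb E_\nu$, the $Z_t$ are i.i.d. with law $\nu$, and $\rho_t=\rho(Z_t)$.

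Put $\xi_t=2A_t-1$ and $F(z)=\mathbb E\,y(U,z)$. The mean outcome under the path with signs $\xi$ is
$$\mu_F(\xi)=\mathbb E_\nu\Big[F\prod_t(1+\xi_t\rho_t)\Big].$$
We identify a weight function $W$ on $\{\pm1\}^T$ with its multilinear polynomial. Checking monomials gives
$$\mathbb E\{W(\xi)Y\}=\mathbb E\{W(\xi)\mu_F(\xi)\}=\mathbb E_\nu\{F\,W(\rho_1,\dots,\rho_T)\}.\tag{3.1}$$

## 4 SIGNED WEIGHTING FOR AVERAGE POTENTIAL OUTCOMES

We first estimate $\mu=\mu(1,\dots,1)$. Its minimax risk is
$$R_T(n)=\inf_{\widehat\mu}\ \sup\ \mathbb E|\widehat\mu-\mu|,$$
where the supremum is over models satisfying Assumption 1. An estimator may use all covariates and any fixed pretrained predictor. The guess $\widehat\mu=0$ has worst-case risk one.

### 4.1 Constructing the Estimator

**Overview.** We choose weights from the channel, adjust with predictions, and add the known bias bound to the confidence interval.

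**Step A: signed weights.** Define the norms
$$\|W\|_2=\{\mathbb E\,W(\xi)^2\}^{1/2},\qquad \|W\|_\rho=\mathbb E_\nu|W(\rho_1,\dots,\rho_T)|.$$
The inverse probability weight is $\Omega=\prod_t(1+\xi_t)$. By (3.1), replacing it with $W$ causes bias at most $\|\Omega-W\|_\rho$. For real $n\ge1$, let $W$ attain
$$r_T(n)=\min_W\Big\{\|\Omega-W\|_\rho+\frac{\|W\|_2}{\sqrt n}\Big\}\le 1.\tag{4.1}$$
By convexity and permutation symmetry, $W$ can be chosen to depend only on the number of treated stages. So (4.1) is a convex program in $T+1$ variables.

**Step B: regression adjustment.** Let $W_t=\mathbb E(W\mid\xi_1,\dots,\xi_t)$. Take any predictions $g_t(H_t)\in[-1,1]$ chosen independently of the sample. For example, $g_t$ may combine a pretrained prediction with one learned on held-out units. Define
$$\widehat\mu=\frac1n\sum_{i=1}^n\Big\{W_{T,i}Y_i-\sum_{t=1}^T(W_{t,i}-W_{t-1,i})\,g_t(H_{t,i})\Big\}.$$

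**Step C: confidence intervals.** Report $\widehat\mu\pm\{\|\Omega-W\|_\rho+2\|W\|_2/\sqrt{n\alpha}\}$.

For fixed $T$, the two norms are equivalent, so the minimizer is exactly $\Omega$ for all large $n$. Step B then uses the same weight increments as Anonymous (2027).

### 4.2 Why Is Signed Weighting Optimal?

**Theorem 1** (Finite-sample optimality). *For all $n$ and $T$,*
$$r_T(n)/5\le R_T(n)\le r_T(n).$$
*The estimator $\widehat\mu$ has risk at most $r_T(n)$ when $g=0$, and at most $2r_T(n)$ for any $g$. The interval in Step C has coverage at least $1-\alpha$.*

**Why is the long horizon challenging?** Theorem 1 does not say how large $n$ must be. Bias and variance are measured in different norms, one of which is an $L^1$ norm, and no common diagonalization is available. A lower bound must produce a bounded outcome whose mean is almost one on the target path and exponentially small on typical paths. We address both problems by letting the treatment probability $(1+s)/2$ take complex values.

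**The exact threshold.** For $s\in\mathbb C$ and $c\ge0$, define
$$N(s)=\mathbb E_\nu|1+s\rho|,\qquad \Phi_c(s)=\min\Big\{\log N(s),\ \tfrac12\log(1+|s|^2)-\tfrac c2\Big\}.$$
Call $u$ *admissible at rate $c$* if it is subharmonic on $\mathbb C$ and $u\le\Phi_c$. Set
$$\Gamma(c)=-\sup\{u(1):u\text{ is admissible at rate }c\},\qquad c^\star=\max\{c:\Gamma(c)=0\}.$$
Both quantities depend only on the channel of a single stage.

**Theorem 2** (Exact exponent and sharp threshold). *For all $n$ and $T$, $R_T(n)\le\exp\{-T\,\Gamma(T^{-1}\log n)\}$. If $T\to\infty$ and $T^{-1}\log n\to c<\infty$, then*
$$-\frac1T\log R_T(n)\to\Gamma(c),\qquad R_T(n)\to\begin{cases}1,&c<c^\star,\\0,&c>c^\star.\end{cases}$$

The next result says exactly when fewer than $2^T$ units suffice. Let $p=P_0(\rho=-1)$, the mass of the part of $P_0$ that is singular to $P_1$.

**Corollary 1** (When noise lowers the exponent). *For every channel, $\mathrm{KL}(P_1\|\nu)\le c^\star\le\log2$. Moreover, $c^\star<\log2$ if and only if $p<1/2$.*

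For $c^\star<c<\log2$, we estimate $\mu$ with exponentially small error although, with probability tending to one, no unit completes the path. Efficiency theory does not detect this gain.

**Proposition 1** (The efficiency bound remains exponential). *Consider the A/A model with no covariates and an outcome that is an independent fair sign. For every channel, the efficiency bound at this model under Assumption 1 is $2^T$. Every estimator that is unbiased under Assumption 1 has variance at least $2^T/n$ there.*

**Weak treatments.** When a single treatment is small relative to the noise, the threshold becomes explicit.

**Theorem 3** (Sample size for weak treatments).

(i) *For any $\bar v\in[v,1]$ and $\delta\in(0,1)$, we have $R_T(n)\le\delta$ whenever*
$$n\ge(e/\bar v)^{\,eT\bar v+2\log(1/\delta)}.$$

(ii) *Uniformly over channels as $v\to0$,*
$$\{1/4-o(1)\}\,v\log(1/v)\le c^\star\le\{e+o(1)\}\,v\log(1/v).$$

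(iii) *Let the channel vary with $T$, with $v\to0$, $\mathbb E_\nu|\rho|^3=o(v)$, and $Tv\to\infty$. For every fixed $\delta\in(0,1)$,*
$$R_T(n)\to\begin{cases}1,&\log n\le(1-\delta)\,\tfrac12Tv\log(1/v),\\[2pt] 0,&\log n\ge(1+\delta)\,\tfrac12Tv\log(1/v).\end{cases}$$

By (i), polynomially many units suffice for any fixed accuracy when $Tv$ is bounded. An analyst who could read off the $Z_t$ would need only $\log n\approx T\,\mathrm{KL}(P_1\|\nu)$, by importance sampling (Chatterjee & Diaconis, 2018). In (iii) this is about $Tv/2$, so not knowing the $Z_t$ multiplies the exponent by $\log(1/v)$.

Recording more covariates does not remove this cost. Call a model *fully observed* if $L_{t+1}$ determines $Z_t$ for $t<T$, through an unknown map, and $(L_1,\dots,L_t)$ is a controlled Markov state. The proofs show that Theorems 1–3 remain true when the risk is restricted to fully observed models.

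## 5 SIGNED WEIGHTING FOR CAUSAL EFFECTS BETWEEN TREATMENT PATHS

Call the channel *symmetric* if a measurable involution exchanges $P_0$ and $P_1$. Replacing $\xi_t$ by $(2a_t-1)\xi_t$ then extends Section 4 to every path $\bar a$.

We now also vary the design. An *adaptive design* may choose each assignment as any randomized function of everything observed so far, on any unit. The regret of a selected path $\widehat a$ is $\max_{\bar a}\mu(\bar a)-\mu(\widehat a)$.

**Theorem 4** (Contrasts, path selection, and optimality of fair coins). *Suppose the channel is symmetric.*

(i) *For $T\ge2$ and $\bar a\ne\bar b$, the minimax risk for $\tau(\bar a,\bar b)$ under fair coins lies between $v\,r_{T-1}(n)/5$ and $2r_T(n)$.*

(ii) *Under every adaptive design, some path mean has minimax risk at least $r_T(n)/5$.*

(iii) *If $T^{-1}\log n\to c>c^\star$, there are estimators under fair coins such that, uniformly over models,*
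$$\mathbb E\max_{\bar a}|\widehat\mu(\bar a)-\mu(\bar a)|\le e^{-T\{\Gamma(c)-o(1)\}}.$$

(iv) *If $T^{-1}\log n\to c<c^\star$, then for every adaptive design there is a model with a contrast of size $1-o(1)$ whose data law is within $o(1)$ of the A/A model in total variation. Every path selection rule has worst-case expected regret at least $1-o(1)$.*

Above $c^\star$, one experiment therefore estimates all contrasts and finds a nearly optimal path. Below $c^\star$, no design is guaranteed even to detect that treatment matters. Units from the same system that are used to pretrain a predictor count toward $n$ in (iv), whatever design generated them.

## 6 EXAMPLES

Let $S_t$ be a possibly hidden state, let $L_t$ be a noisy function of $S_t$, and let $Y\in[-1,1]$ be a noisy function of $S_{T+1}$. Both channels below are symmetric. In both classes the state can store $(Z_1,\dots,Z_{t-1})$, so our lower bounds apply.

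**Gaussian transitions.** Suppose
$$S_{t+1}=\Psi_t(S_t,A_t)+B_t(S_t)\zeta_t,\qquad \Psi_t(s,1)-\Psi_t(s,0)=\epsilon B_t(s)d_t(s),$$
where $\zeta_t$ is standard Gaussian and $\|d_t(s)\|\le1$. The dimension and all functions are arbitrary. The same transition law is generated by
$$\tfrac12\{\Psi_t(S_t,0)+\Psi_t(S_t,1)\}+B_t\{d_tZ_t+(I-d_td_t^{\mathsf T})^{1/2}\zeta_t\},$$
with $P_a=\mathcal N((a-\tfrac12)\epsilon,1)$. So Assumption 1 holds.

Here $p=0$, and hence $c^\star<\log2$ for every finite $\epsilon$. Also $\rho(z)=\tanh(\epsilon z/2)$, so $v\sim\epsilon^2/4$ and $\mathbb E_\nu|\rho|^3=O(\epsilon^3)$. If $\epsilon\to0$ and $T\epsilon^2\to\infty$, the threshold is
$$n=(1/\epsilon)^{(1+o(1))T\epsilon^2/4}.$$
For fixed $\epsilon$, the following bound is easy to evaluate.

**Corollary 2** (A closed-form bound). *If $\chi^2=\chi^2(P_0\|P_1)<\infty$, then $c^\star$ is at most the $(1,1)$ entry of the matrix logarithm of*
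$$G=\begin{pmatrix}2&-2/\chi\\-2/\chi&4/\chi^2\end{pmatrix}.$$

With $\chi^2=e^{\epsilon^2}-1$, this gives the following sufficient sample sizes for large $T$.

| Shift $\epsilon$ in noise standard deviations | $1$ | $1/2$ | $1/4$ |
|---|---|---|---|
| Signed weighting | $1.39^T$ | $1.15^T$ | $1.06^T$ |
| Scale of the efficiency bound | $2^T$ | $2^T$ | $2^T$ |

**Transitions close in total variation.** Suppose the two transition kernels differ by at most $\epsilon$ in total variation at every state, as in Farias et al. (2023). Then they share a common component of mass $1-\epsilon$. Assumption 1 holds with the channel that reveals $A_t$ with probability $\epsilon$ and erases it otherwise. Here $p=v=\epsilon$. The rate $2^T$ can thus be improved exponentially if and only if $\epsilon<1/2$, and $c^\star\asymp\epsilon\log(1/\epsilon)$ for small $\epsilon$.

## 7 CONCLUSION

When treatment acts through noise, a long sequential experiment needs $e^{(c^\star+o(1))T}$ units. Predictions can reduce variance in a particular system, but the channel alone determines the worst-case exponent.

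Our results require a bounded outcome, no interference, and a known channel, such as a bound on the ratio of treatment to noise. In general $c^\star$ is given by a variational formula, and we do not determine the subexponential factors at the threshold.

## A PROOFS

### A.1 Proof of Theorem 1

**Lemma 1** (Duality). $r_T(n)=\max\{\mu_F(\mathbf 1):|F|\le1,\ \|\mu_F\|_2^2\le1/n\}$.

*Proof.* The set $\mathcal M=\{\mu_F:|F|\le1\}$ is convex. It is compact because it is a weak-* continuous image of the unit ball of $L^\infty$. By (3.1),
$$\|\Omega-W\|_\rho=\max_{m\in\mathcal M}\{m(\mathbf 1)-\mathbb E(Wm)\}.$$
Sion's minimax theorem lets us exchange this maximum with the minimum in (4.1). The infimum over $W$ of $\|W\|_2/\sqrt n-\mathbb E(Wm)$ is zero if $\|m\|_2\le n^{-1/2}$, and $-\infty$ otherwise. □

**Lemma 2** (Two-point bound). *For $M\ge1$ and $h\in(0,1)$, put $D=h\sqrt{n/\{M(1-h^2)\}}$. Then*
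$$R_T(n)\ge h\,r_T(M)(1-D).$$
*The same bound holds over fully observed models.*

*Proof.* Let $F$ attain the maximum in Lemma 1 at $M$. Consider three models without covariates, in which $Y\in\{\pm1\}$ has conditional mean $hF(Z)$, $-hF(Z)$, or $0$. Denote their data laws by $\mathbb P_+$, $\mathbb P_-$, and $\mathbb P_\circ$.

The divergence of a fair sign from a sign with mean $x$ is $-\frac12\log(1-x^2)\le x^2/\{2(1-x^2)\}$. Writing $\xi^{(i)}$ for the signs of unit $i$, we obtain
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_\pm)\le\frac{h^2}{2(1-h^2)}\,\mathbb E_\circ\sum_{i=1}^n\mu_F(\xi^{(i)})^2\le\frac{D^2}2.\tag{A.1}$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_\circ,\mathbb P_\pm)\le D/2$, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le D$. The two targets are $\pm h\,r_T(M)$. Hence the two risks of any estimator sum to at least $2h\,r_T(M)(1-D)$.

For fully observed models, fix a Borel injection $\kappa$ of the channel space into $[0,1)$. Given keys $k_{t,j}\in[0,1)$, add the covariates
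$$L_{t+1}=\big(J_t,\ \kappa(Z_t)+k_{t,J_t}\bmod1\big),$$
where the $J_t$ are independent and uniform on $\{1,\dots,J\}$. Every choice of keys gives a fully observed model with the same path means.

Draw the keys independently and uniformly. Except with probability $n^2T/J$, no key is used twice. The experiment can therefore be coupled, outside this event, with one whose covariates are independent uniform noise. Such covariates only randomize the estimator. Estimators can be clipped to $[-1,1]$, so letting $J\to\infty$ proves the claim. □

*Proof of Theorem 1.* Lemma 2 with $M=n$ and $h=2/5$ gives $R_T(n)\ge r_T(n)/5$.

The terms $(W_t-W_{t-1})g_t(H_t)$ are martingale differences. Their sum has mean zero and second moment at most $\sum_t\mathbb E(W_t-W_{t-1})^2\le\|W\|_2^2$. Thus $\widehat\mu$ has absolute bias at most $\|\Omega-W\|_\rho$ and standard deviation at most $2\|W\|_2/\sqrt n$. The factor $2$ is unnecessary when $g=0$. This proves the risk bounds, and Chebyshev's inequality gives coverage. □

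### A.2 Proof of Theorem 2

We first record the basic properties of $\Gamma$. Since $N\ge1$, the constant $-c/2$ is admissible. Evaluating $\Phi_c$ at $1$ then gives
$$\max\{0,(c-\log2)/2\}\le\Gamma(c)\le c/2.$$
The function $\Gamma$ is nondecreasing and $\frac12$-Lipschitz. It is convex, because $\Phi_c$ is concave in $c$ and convex combinations of subharmonic functions are subharmonic. In particular, $c^\star\in[0,\log2]$ is well defined.

The next two lemmas turn a subharmonic function into a polynomial, and a polynomial into a bounded outcome.

**Lemma 3** (Polynomial approximation). *Let $u$ be admissible at rate $c$ with $u(1)>-\infty$, and let $\eta>0$. There are $d\ge1$ and a polynomial $q$ of degree at most $d$ such that $|q|\le e^{d\Phi_c}$ on $\mathbb C$ and $|q(1)|\ge e^{d\{u(1)-\eta\}}$.*

*Proof.* We use two classical facts.

- A plurisubharmonic function on the complement of a complex hyperplane, locally bounded above near it, extends across it by taking upper limits (Klimek, 1991, Section 2.9).
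- The plurisubharmonic and polynomial hulls of a compact subset of $\mathbb C^2$ coincide (Hörmander, 1990, Theorem 4.3.4).

Define
$$\gamma(\alpha,\beta)=\min\big\{\mathbb E_\nu|\alpha+\beta\rho|,\ e^{-c/2}(|\alpha|^2+|\beta|^2)^{1/2}\big\}.$$
Both terms are norms on $\mathbb C^2$. So $K=\{\gamma\le1\}$ is compact and invariant under multiplication by unit complex numbers.

The function $\log|\alpha|+u(\beta/\alpha)$ is plurisubharmonic for $\alpha\ne0$ and is at most $\log\gamma$. Its extension to $\mathbb C^2$ is at most zero on $K$ and equals $\eta$ at $x=e^{\eta-u(1)}(1,1)$. Hence some polynomial $P$ satisfies $|P(x)|>1=\sup_K|P|$.

By Cauchy's formula, each homogeneous component of $P^k$ is bounded by one on $K$. There are at most $k\deg P+1$ components, while $|P(x)|^k$ grows exponentially. For large $k$, some component $\widetilde q$ therefore has $|\widetilde q(x)|>1$. Its degree $d$ is positive, and homogeneity gives $|\widetilde q|\le\gamma^d$. Take $q(s)=\widetilde q(1,s)$. □

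For a polynomial $q$ of degree at most $d$, define
$$\|q\|_{(d)}=\inf\Big\{\|F\|_\infty:\ q(s)=\mathbb E_\nu\Big[F\prod_{t=1}^d(1+s\rho_t)\Big]\text{ for all }s\Big\},$$
where $F$ may be complex. This is finite, since $F=v^{-j}\rho_1\cdots\rho_j$ represents $s^j$. It is a norm, since $|q|\le\|q\|_{(d)}N^d$. Multiplying functions of disjoint stages shows that $\|qq'\|_{(d+d')}\le\|q\|_{(d)}\|q'\|_{(d')}$.

**Lemma 4** (Realization by bounded outcomes). *If $\deg q\le d$ and $|q|\le N^d$ on $\mathbb C$, then $\limsup_k\|q^k\|_{(dk)}^{1/k}\le1$.*

*Proof.* The $\ell^1$ direct sum of these normed spaces over $d\ge0$ is a graded commutative unital Banach algebra. Let $\omega$ be a character of this algebra. Let $\alpha$ and $\beta$ be its values on the polynomials $1$ and $s$ in grade one.

Characters have norm one. Applying $\omega$ to $\mathbb E_\nu\{f(1+s\rho)\}$ gives $|\mathbb E_\nu\{f(\alpha+\beta\rho)\}|\le\|f\|_\infty$ for every bounded $f$. Hence $\mathbb E_\nu|\alpha+\beta\rho|\le1$.

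If $q=\sum_j\theta_js^j$ is placed in grade $d$, then
$$|\omega(q)|=\Big|\sum_j\theta_j\alpha^{d-j}\beta^j\Big|\le(\mathbb E_\nu|\alpha+\beta\rho|)^d\le1.$$
The first inequality is the hypothesis when $\alpha\neq0$, and follows by continuity when $\alpha=0$. Gelfand's spectral radius formula completes the proof. □

**Step 1: upper bound.** Let $F$ be feasible in Lemma 1 with $n=e^{cT}$. By (3.1),
$$q(s):=\mathbb E_\nu\Big[F\prod_t(1+s\rho_t)\Big]=\mathbb E\Big[\mu_F(\xi)\prod_t(1+s\xi_t)\Big].$$
The first expression has modulus at most $N(s)^T$. By Cauchy–Schwarz, the second has modulus at most $e^{-cT/2}(1+|s|^2)^{T/2}$. So either $q\equiv0$ or $T^{-1}\log|q|$ is admissible. Since $q(1)=\mu_F(\mathbf 1)$,
$$r_T(e^{cT})\le e^{-T\Gamma(c)}.\tag{A.2}$$

**Step 2: matching lower bound.** Take $u,\eta,q,d$ as in Lemma 3, and put $k=\lfloor T/d\rfloor$. By Lemma 4, the polynomial $q^k=\sum_j\theta_js^j$ is represented on $T$ stages by a function $F_T$ with $\|F_T\|_\infty\le e^{o(T)}$. Averaging over permutations of the stages, we may take $F_T$ symmetric. Each coefficient of degree $j$ in $\mu_{F_T}$ then equals $\theta_j/\binom Tj$.

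Parseval's identity and integration in polar coordinates give
$$\|\mu_{F_T}\|_2^2=\sum_j\frac{|\theta_j|^2}{\binom Tj}=\frac{T+1}\pi\int_{\mathbb C}\frac{|q(s)|^{2k}}{(1+|s|^2)^{T+2}}\,d^2s\le(T+1)e^{-cdk}.$$
The inequality uses $|q|^{2k}\le e^{-cdk}(1+|s|^2)^T$.

Choose $z\in\mathbb C$ with $|z|=e^{-\eta T}$ and $zq(1)^k>0$. For large $T$, the function $\operatorname{Re}(zF_T)$ is feasible in Lemma 1. Since $u(1)\le0$, this gives $r_T(e^{cT})\ge e^{T\{u(1)-2\eta\}}$. Optimizing over $u$ and $\eta$ and using (A.2), we conclude that
$$-T^{-1}\log r_T(e^{cT})\to\Gamma(c).\tag{A.3}$$
Theorem 1, monotonicity of $r_T$, and continuity of $\Gamma$ now prove every claim except convergence to one.

**Step 3: the sharp threshold.** We show that any nontrivial accuracy below $c^\star$ could be amplified into exponentially small error below $c^\star$.

**Lemma 5** (Amplification). *For $\beta,\delta\in(0,1)$, there are $\eta,\gamma\in(0,1)$ depending only on $\beta$ and $\delta$ with the following property. For any channel, $T$, and $c>0$, if*
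$$r_T(e^{(1-\delta)cT})\le\beta\quad\text{and}\quad e^{-T\Gamma(c)}\le\gamma,$$
*then $c^\star<(1-\eta)c+6/T$.*

*Proof.* Choose $b>1$ with $2b^{-\delta}+\beta<1$. Then choose $\gamma<1/b$ and $\eta$ so small that
$$\lambda:=b^\eta\Big\{2b^{-\delta}+\beta+\gamma+\frac{2\gamma b}{1-\gamma b}\Big\}<1.$$

Put $x_0=1-\delta$ and $x_j=j$ for $j\ge1$. Let $W^{(j)}$ solve (4.1) at $n=e^{x_jcT}$. Since $r_T\le1$, we have $\|W^{(j)}\|_2\le e^{x_jcT/2}$. By hypothesis, $\|\Omega-W^{(0)}\|_\rho\le\beta$. For $j\ge1$, convexity and $\Gamma(0)=0$ give $\Gamma(jc)\ge j\Gamma(c)$, so (A.2) yields $\|\Omega-W^{(j)}\|_\rho\le\gamma^j$.

Set $X_0=W^{(0)}$ and $X_j=W^{(j)}-W^{(j-1)}$. Then $\Omega=\sum_jX_j$ and $\|X_j\|_2\le2e^{x_jcT/2}$. Using $\|\Omega\|_\rho=1$, we also have
$$\|X_0\|_\rho\le2,\qquad\|X_1\|_\rho\le\beta+\gamma,\qquad\|X_j\|_\rho\le2\gamma^{j-1}\quad(j\ge2).$$

Now consider horizon $kT$. Its inverse probability weight has the absolutely convergent expansion
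$$\Omega^{\otimes k}=\sum_{j_1,\dots,j_k}X_{j_1}\otimes\cdots\otimes X_{j_k}.$$
Let $W'$ be the sum of the terms with $\sum_ix_{j_i}\le(1-\eta)k$. Both norms are multiplicative on tensor products. Every omitted term has $b^{\sum_ix_{j_i}-(1-\eta)k}>1$, so
$$\|\Omega^{\otimes k}-W'\|_\rho\le\Big(b^\eta\sum_jb^{x_j-1}\|X_j\|_\rho\Big)^k\le\lambda^k.$$
Every retained term has $\sum_ij_i\le k$, so there are at most $\binom{2k}k\le4^k$ of them. Therefore
$$\|W'\|_2\le8^ke^{(1-\eta)ckT/2}.$$
For $c'=(1-\eta)c+6/T$, it follows that $r_{kT}(e^{c'kT})\le\lambda^k+(8e^{-3})^k$. Letting $k\to\infty$ in (A.3) gives $\Gamma(c')>0$, so $c^\star<c'$. □

We finish in a form that allows the channel to depend on $T$. Suppose numbers $c_T>0$ satisfy
$$Tc_T\to\infty,\qquad\liminf c^\star/c_T\ge1,\qquad T\,\Gamma\{(1+\eta)c_T\}\to\infty\ \text{ for all }\eta>0.\tag{A.4}$$
We claim that $r_T(e^{(1-\delta)c_TT})\to1$ for each $\delta\in(0,1)$. Otherwise this quantity is at most some $\beta<1$ along a subsequence. Since $r_T$ is nonincreasing, Lemma 5 eventually applies there with $c=(1+\eta)c_T$. It gives $c^\star<(1-\eta^2)c_T+6/T$, contradicting (A.4).

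If $\log n\le(1-\delta)c_TT$, apply Lemma 2 with $M=e^{(1-\delta/2)c_TT}$. Then $r_T(M)\to1$ and $D\to0$ for each fixed $h<1$. Hence $R_T(n)\to1$.

For a fixed channel with $c^\star>0$, condition (A.4) holds with $c_T=c^\star$. This completes the proof of Theorem 2. □

### A.3 Proof of Corollary 1

For $0\le c<\mathrm{KL}(P_1\|\nu)$, let $F$ be the indicator of $\prod_t(1+\rho_t)\ge e^{cT}$. The law of large numbers gives $\mu_F(\mathbf 1)\to1$. Markov's inequality gives $\|\mu_F\|_2^2\le\mathbb E_\nu F\le e^{-cT}$. Lemma 1 and (A.3) imply $\Gamma(c)=0$. The bound $c^\star\le\log2$ was shown above.

Suppose $p\ge1/2$. Let $f=1$ where $\rho>-1$, and $f=-(1-p)/p$ elsewhere. Then $|f|\le1$, $\int f\,dP_1=1$, and $\int f\,dP_0=0$. Thus
$$N(s)\ge|\mathbb E_\nu\{f(1+s\rho)\}|=|1+s|/2.$$
Also $|1+s|^2/4\le(1+|s|^2)/2$. So $u(s)=\log(|1+s|/2)$ is admissible at rate $\log2$, and $u(1)=0$. Hence $c^\star=\log2$.

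Suppose $p<1/2$, and let $u$ be admissible at rate $\log2$. On $|z|<1$, the function
$$\widetilde u(z)=u\Big(\frac{1-z}{1+z}\Big)+\log|1+z|$$
is subharmonic. The two bounds in $\Phi_{\log2}$, together with $\log x\le x-1$, give
$$\widetilde u(z)\le\min\big\{\mathbb E_\nu|1+\rho+z(1-\rho)|-1,\ |z|^2/2\big\}.$$
Put $z=he^{i\theta}$. The first term divided by $h$ is bounded in modulus by one and tends to $p+(1-p)\cos\theta$ as $h\downarrow0$. The submean inequality and dominated convergence give
$$u(1)=\widetilde u(0)\le h\Big[\frac1{2\pi}\int_0^{2\pi}\min\{p+(1-p)\cos\theta,0\}\,d\theta+o(1)\Big].$$
The integral is negative, and the right side does not depend on $u$. Thus $\Gamma(\log2)>0$. □

### A.4 Proof of Proposition 1

The bounded function $f=(1+\rho/v)/2$ has mean one under $P_1$ and zero under $P_0$. For small $|\vartheta|$, let $Y\in\{\pm1\}$ have conditional mean $\vartheta\prod_tf(Z_t)$. Then $\mu=\vartheta$, and all other path means are zero. The Fisher information at $\vartheta=0$ is $2^{-T}$ per unit, which gives both lower bounds. The Horvitz–Thompson estimator has variance exactly $2^T/n$ there. □

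### A.5 Proof of Theorem 3

We use the three circles theorem: the maximum of a subharmonic function on $|s|=r$ is convex in $\log r$. Cauchy–Schwarz gives $N(s)^2\le1+v|s|^2$.

**Step 1: general upper bound.** Put $\Lambda=\log(1/\bar v)$. An admissible $u$ is at most $(\bar v-c)/2$ on $|s|^2=\bar v$, and at most $e\bar v/2$ on $|s|^2=e$. Hence
$$\Gamma(c)\ge\frac{c-\bar v-e\bar v\Lambda}{2(1+\Lambda)}.$$
With Theorem 2, this proves (i). Taking $\bar v=v$ proves the upper bound in (ii).

**Step 2: lower bound.** The function $\log N$ is continuous and is the supremum of $\log|\mathbb E_\nu\{f(1+s\rho)\}|$ over complex $f$ with $|f|\le1$. It is therefore subharmonic.

Let $a=\mathbb E_\nu\{\rho^2/(1+|\rho|)\}\in[v/2,v]$. On the open unit disc, $N$ is smooth, and
$$\Delta N=\mathbb E_\nu\frac{\rho^2}{|1+s\rho|}\ge a,\qquad|\nabla N|=\Big|\mathbb E_\nu\,\rho\Big(\frac{1+s\rho}{|1+s\rho|}-1\Big)\Big|\le2v.$$
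Since $1\le N\le\sqrt{1+v}$ there,
$$\Delta\log N\ge\frac a{\sqrt{1+v}}-4v^2=:2k.$$
For small $v$, we have $k>0$ and $k\sim a/2$.

Define $\psi(s)=\log|s|+(1-|s|^2)/2$ on the unit disc, and $\psi=0$ outside it. This function is nonpositive and is $C^1$ away from the origin. Its distributional Laplacian is a point mass $2\pi$ at the origin minus twice the area measure on the disc. So $u=\log N+k\psi$ is subharmonic, $u\le\log N$, and $u(1)=0$.

Put $x=|s|^2$. For $x\le1$,
$$\log(1+x)-2u(s)\ge x/2-k\log x-k-v\ge k\log\{1/(2k)\}-v.$$
For $x\ge1$, the left side is at least $\log\{2/(1+v)\}$, which is larger for small $v$. Thus
$$c^\star\ge k\log\{1/(2k)\}-v=\{1+o(1)\}\,\tfrac a2\log(1/v).\tag{A.5}$$
Since $a\ge v/2$, this completes (ii).

**Step 3: sharp constant.** Assume the conditions of (iii), and put $\Lambda=\log(1/v)$ and $c_T=v\Lambda/2$. Since $a\ge v-\mathbb E_\nu|\rho|^3$, (A.5) gives $\liminf c^\star/c_T\ge1$.

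For $|w|\le2$, we have $|1+w|\le1+\operatorname{Re}w+(\operatorname{Im}w)^2/2+C|w|^3$ with an absolute constant $C$. Therefore, uniformly on $|s|\le2$,
$$\log N(s)+\tfrac v4\operatorname{Re}(s^2)\le\tfrac v4|s|^2+o(v).$$

Let $u$ be admissible at rate $(1+\delta)c_T$. The subharmonic function $u+\frac v4\operatorname{Re}(s^2)$ is at most $(1+\delta)v/4+o(v)$ on $|s|^2=1+\delta$. It is at most $v-(1+\delta)v\Lambda/4$ on $|s|^2=v$. At radius one, the three circles theorem gives the inner circle weight $\log(1+\delta)/\{\Lambda+\log(1+\delta)\}$. Evaluating at $s=1$ yields
$$\Gamma\{(1+\delta)c_T\}\ge\tfrac v4\{(1+\delta)\log(1+\delta)-\delta\}-o(v).$$
The expression in braces on the right is positive. Since $Tv\to\infty$, the risk tends to zero above the stated threshold. Condition (A.4) also holds, so the risk tends to one below it. □

### A.6 Proof of Theorem 4

(i) Subtracting the two path estimators gives the upper bound. For the lower bound, relabel so that $\bar a=(1,\dots,1)$, and choose a stage $t$ with $b_t=0$. Take the maximizer in Lemma 1 on the other $T-1$ stages, and multiply it by $(v+\rho_t)/(1+v)$. This factor is bounded by one in modulus. Its mean is $2v/(1+v)\ge v$ under $P_1$ and zero under $P_0$. The product satisfies the constraints of Lemma 1 and has contrast at least $v\,r_{T-1}(n)$. The proof of Lemma 2 with $h=2/5$ now applies.

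(ii) Let $F$ be as in Lemma 2. For a path $\bar a$ with signs $\sigma$, define $F_{\bar a}$ by applying the involution at the stages where $a_t=0$. Then $\mu_{F_{\bar a}}(\xi)=\mu_F(\sigma\xi)$, with multiplication taken coordinatewise.

By the chain rule for divergence, the first inequality in (A.1) holds for $F_{\bar a}$ under any adaptive design. The law $\mathbb P_\circ$ does not depend on $\bar a$. For every $\xi$, the average of $\mu_F(\sigma\xi)^2$ over $\bar a$ equals $\|\mu_F\|_2^2\le1/M$. So the second inequality in (A.1) holds on average over $\bar a$, and hence for some $\bar a$. Taking $M=n$ and $h=2/5$ proves the claim.

(iii) Split the units into $B=T^2$ groups of size $n'=\lfloor n/B\rfloor$. For each path, take the median of the group estimators with $g=0$, clipped to $[-1,1]$. Each group errs by more than $4r_T(n')$ with probability at most $1/4$. Hoeffding's inequality and a union bound give
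$$\mathbb E\max_{\bar a}|\widehat\mu(\bar a)-\mu(\bar a)|\le4r_T(n')+2^{T+1}e^{-B/8}.$$
Now apply (A.2).

(iv) Take $M=e^{c'T}$ with $c<c'<c^\star$, so that $r_T(M)\to1$ by Appendix A.2. Let $h\to1$ slowly enough that $D\to0$. Consider the models with conditional mean $hF_{\bar a}$. By the proof of (ii), their average total variation distance from $\mathbb P_\circ$ is at most $D/2$. In each model, path $\bar a$ has mean $h\,r_T(M)\to1$, and some path has absolute mean at most $M^{-1/2}$. This proves the first statement.

Under $\mathbb P_\circ$, the selected path is independent of a uniformly drawn $\bar a$. Its expected absolute value in the model indexed by $\bar a$ is therefore at most $M^{-1/2}$. Changing to that model's data law adds at most $D$ on average. So the average regret is at least $h\,r_T(M)-M^{-1/2}-D\to1$. □

### A.7 Proof of Corollary 2

Finite $\chi^2$ implies $\rho>-1$ almost surely. On affine functions of one sign, define
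$$\langle w,w'\rangle=\mathbb E_\nu\{w(\rho)w'(\rho)/(1+\rho)\}.$$
By Cauchy–Schwarz, the norm from the $T$-fold tensor product of this inner product dominates $\|\cdot\|_\rho$. The functions $1+\xi$ and $-2\xi/\chi$ are orthonormal, and their Gram matrix for $\|\cdot\|_2$ is $G$.

Let $\phi_1,\phi_2$ be orthonormal eigenvectors of $G$ with eigenvalues $\lambda_1,\lambda_2$. Write $1+\xi=\alpha_1\phi_1+\alpha_2\phi_2$, so that $\sum_j\alpha_j^2\log\lambda_j=(\log G)_{11}$.

Fix $c>(\log G)_{11}$. Expand $\Omega$ in the tensor basis, and let $W$ retain the terms with $\prod_t\lambda_{j_t}\le e^{cT}$. The basis is orthogonal for both inner products, so
$$\|W\|_2^2\le e^{cT},\qquad\|\Omega-W\|_\rho^2\le\mathbb P\Big(\sum_t\log\lambda_{J_t}>cT\Big),$$
where the $J_t$ are i.i.d. with $\mathbb P(J_t=j)=\alpha_j^2$. The last probability is exponentially small by Hoeffding's inequality. By (A.3), $\Gamma(c')>0$ for every $c'>c$. Hence $c^\star\le(\log G)_{11}$. □
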